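\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\renewcommand{\hat}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}[thm]{Condition}

\title{Smoothness Forces Mixing: Estimating the Mixing Coefficients\\ of a Markov Process without Assuming a Mixing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for estimators of the $\beta$-mixing coefficients of a real-valued Markov process presuppose a bound on those same coefficients. We show that this hypothesis is unnecessary when the marginal distribution has no bottleneck, because the smoothness that the estimators already require forces the process to mix. Suppose that the density of $(X_0,X_1)$ lies in a ball of $B^s_{1,\infty}(\R^{2d})$ and that the law of $X_0$ satisfies an isoperimetric inequality of exponent $1+\theta$. Log-concave laws have $\theta=0$, and unimodal laws on $\R$ with $q$ moments have $\theta=1/q$. For $s>1$, $s\neq2$, the largest possible value of $\beta(m)$ is of exact order $m^{-a}$, where $a=\min\{s-1,s/2\}/(1+\theta s)$ in every dimension. For $s\le1$ there need be no decay. On the real line we deduce error bounds for a kernel estimator of $\beta(m)$ that uses the whole sample-path and no mixing parameters. We also prove that Hoeffding's inequality with the estimated coefficients plugged in is valid when $a>1$, up to a uniformly vanishing error in the coverage, and that no uniformly valid confidence interval of length $\mathcal O(n^{-1/2})$ exists when $a<1$.
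\end{abstract}

\noindent{\it Keywords:} $\beta$-mixing, Markov process, Besov space, isoperimetry, confidence interval

\section{Introduction}\label{sec:intro}

Guarantees for dependent data are usually stated in terms of mixing coefficients, which are rarely known. A natural remedy, pursued by McDonald, Shalizi and Schervish \cite{MSS} and by Gr\"unew\"alder and Khaleghi \cite{GK}, is to estimate the coefficients and insert the estimates into the guarantees. On a continuous state-space this programme is circular. The error bounds of \cite{MSS} involve the unknown coefficients. The estimator of \cite{GK} rests on two main hypotheses: the pair densities lie in a known Besov ball of smoothness $s>1$, and $\beta(m)\le\eta e^{-\gamma m}$ for known $\eta$ and $\gamma$. The second hypothesis is a statement of the very kind one hoped to learn from the data.

We ask what remains when it is deleted. Something must take its place, since a process can stay forever in one of two separated regions. It turns out that a condition on the law of a \emph{single} observation is enough. That condition says nothing about dependence, and it is compatible with the constant process $X_t\equiv X_0$. Combined with smoothness, it implies mixing at a rate that we determine exactly. The implication holds precisely when $s>1$, which is the range considered in \cite{GK}.

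\textbf{$\beta$-mixing coefficients.}
Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov process in $\R^d$. Write $\pi$ for the density of $X_0$, $f_m$ for that of $(X_0,X_m)$, and $f=f_1$. With $P$ the transition kernel, the $\beta$-mixing coefficients are \cite{Bradley}
\begin{equation}\label{eq:beta}
\beta(m)=\tfrac12\|f_m-\pi\otimes\pi\|_1=\int\|P^m(x,\cdot)-\pi\|_{\rm TV}\,\pi(x)\,dx .
\end{equation}
They are non-increasing in $m$.

\textbf{Marginals without bottlenecks.}
Given $\theta\ge0$ and $\kappa>0$, we call $\pi$ \emph{$(\theta,\kappa)$-isoperimetric} if every Lipschitz function $w:\R^d\to[0,1]$ satisfies
\begin{equation}\label{eq:iso}
\int|\nabla w|\,\pi\ \ge\ \kappa\Big(\min_{z\in\R}\int|w-z|\,\pi\Big)^{1+\theta}.
\end{equation}
This is the functional form of the requirement that a set of probability $\mu\le1/2$ have boundary measure at least $\kappa\mu^{1+\theta}$. The case $\theta=0$ is Cheeger's inequality, which holds for all log-concave laws. Unimodal laws on $\R$ with $q$ moments satisfy \eqref{eq:iso} with $\theta=1/q$. In both cases a moment bound determines $\kappa$; see Remark~\ref{rem:iso}.

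\textbf{Overview of the main results.}
Let $\M$ consist of all stationary Markov processes with $\|f\|_{B^s_{1,\infty}}\le\Lambda$ and a $(\theta,\kappa)$-isoperimetric marginal. We do not assume ergodicity, aperiodicity, reversibility or positivity of $f$. Theorem~\ref{thm:mix} shows that, for $s>1$ and $s\ne2$,
\begin{equation}\label{eq:a}
\sup_{\M}\beta(m)\asymp m^{-a},\qquad a:=\frac{\min\{s-1,\ s/2\}}{1+\theta s}.
\end{equation}
At $s=2$ the same holds up to a factor $m^{o(1)}$.

Theorem~\ref{thm:est} concerns real-valued processes and the kernel estimator of \cite{GK} with the spacing between pairs removed. For $\theta\le1/2$ it gives
\[
\sup_\M\E|\hat\beta(m)-\beta(m)|\lesssim\big(\sqrt m\,n^{-\frac s{2s+2}}+n^{-\varrho}\big)\log^2n,
\qquad \varrho:=\frac{\min\{1-1/s,\ 1/2\}}{1+\theta}.
\]
For $s\le2$ no estimator can avoid the term $n^{-\varrho}$. For $s\ge2$ and a unimodal marginal with the $\lceil s\rceil$ moments assumed in \cite{GK}, the first term dominates. The rate is then polynomially faster than the one in \cite{GK}, although no mixing has been assumed.

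Theorem~\ref{thm:plug} carries out the plug-in step. If $a>1$, then uniformly over $\M$, over $\phi:\R\to[0,1]$ and over $\delta\in(0,1)$,
\[
\Pr\Bigg(\Big|\frac1n\sum_{t<n}\phi(X_t)-\E\phi(X_0)\Big|>
\sqrt{\Big(1+4\sum_{m\le n^{1/6}}\hat\beta(m)\Big)\frac{\log(2/\delta)}{2n}}\Bigg)\le\delta+\mathcal O(n^{-\epsilon})
\]
for some $\epsilon>0$. If $a<1$, every uniformly valid interval must have length at least of order $n^{-a/(1+a)}$ for some member of $\M$.

For $\theta=0$ the results are summarized below, ignoring logarithms and boundary cases. The entry $n^{-s/(2s+2)}$ is an upper bound, and all other entries are optimal.
\begin{center}
\begin{tabular}{l|ccc}
 & worst-case $\beta(m)$ & error in estimating $\beta(m)$ & interval for a mean\\ \hline
$s\le1$ & no decay & no convergence & does not shrink\\
$1<s<\sqrt2$ & $m^{-(s-1)}$ & $n^{-(1-1/s)}$ & $n^{-(1-1/s)}$\\
$\sqrt2<s<2$ & $m^{-(s-1)}$ & $n^{-s/(2s+2)}$ & $n^{-(1-1/s)}$\\
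$s>2$ & $m^{-s/2}$ & $n^{-s/(2s+2)}$ & $n^{-1/2}$
\end{tabular}
\end{center}

\textbf{Related literature.}
Khaleghi and Lugosi \cite{KL} estimate mixing coefficients of stationary ergodic processes consistently, without rates. For finite ergodic chains, fully empirical intervals for mixing parameters are given in \cite{Hsu,Wolfer}, and the circularity described above is pointed out in \cite{Hsu}. Wolfer and Alquier \cite{WA} estimate $\beta(m)$ on countable spaces, with guarantees that depend on the mixing of the chain; see \cite{JE} for negative results on the associated average mixing time. A transition density can be estimated without mixing if the loss is weighted by the visited states \cite{Sart}. That does not control $\pi$, which enters \eqref{eq:beta}.

Theorem~\ref{thm:mix} has two qualitative precursors. Distinct ergodic measures of a strong Feller kernel have disjoint supports (see \cite{HM}), and an integer-valued function of sufficient Sobolev regularity on a connected domain is constant \cite{Brezis}. The closest quantitative work is the method of Lov\'asz and Simonovits \cite{LS}; see \cite{ALPW2} for a general formulation. It combines isoperimetry with a lower bound on the overlap of $P(x,\cdot)$ and $P(x',\cdot)$ at nearby points. A Besov ball gives no uniform bound of this kind, since it allows almost deterministic moves on sets of small probability. Mixing criteria for copula models \cite{Beare} rely instead on conditions such as positivity of the density or a maximal correlation below one.

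Our main new ingredient is Lemma~\ref{lem:key}, which turns integrated smoothness of any order $s>1$ into a gradient bound for a conditional trimmed mean. It leads to a weak Poincar\'e inequality, a tool due to Liggett \cite{Liggett} and R\"ockner and Wang \cite{RW}, and developed in discrete time in \cite{ALPW1}. The passage from there to total variation is in the spirit of Bolthausen's link between strong mixing and regeneration \cite{Bolt}. Lemma~\ref{lem:dual} is a dual form of the variance bound of Kipnis and Varadhan \cite{KV}.

\textbf{Organization.}
Section~\ref{sec:pre} collects notation and standard facts, and Section~\ref{sec:prob} states the problem. The theorems are in Section~\ref{sec:res}, followed by examples in Section~\ref{sec:ex} and a discussion in Section~\ref{sec:disc}. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

The norm $\|\cdot\|_1$ refers to Lebesgue measure, while $\|\cdot\|_{j,\pi}$ and $\langle\cdot,\cdot\rangle$ refer to $L_j(\pi)$ and $L_2(\pi)$. The transition density is $p(x,y)=f(x,y)/\pi(x)$, with $p(x,\cdot)=\pi$ where $\pi(x)=0$, and $p_m$ is its $m$-step version. For bounded $u$ put
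\[
\En(u):=\E\big(u(X_1)-Pu(X_0)\big)^2=\|u\|_{2,\pi}^2-\|Pu\|_{2,\pi}^2,
\]
\[
\D(u):=\E\big(u(X_1)-u(X_0)\big)^2=2\langle u,u-Pu\rangle .
\]
We have $\En(u)\le\D(u)$, since $Pu(X_0)$ is the best predictor of $u(X_1)$. If $0\le u\le1$, then centring $u$ at $1/2$ and using \eqref{eq:beta} gives
\begin{equation}\label{eq:cov}
|\Cov(u(X_0),u(X_m))|\le\beta(m)/2 .
\end{equation}
Positive constants $c,C$ may change from line to line. They depend only on $d,s,\Lambda,\theta,\kappa$ and the kernel of the estimator.

\textbf{Besov spaces.}
Let $r=\lfloor s\rfloor+1$, and let $\Delta_t^r$ be the $r$-th difference with step $t$. We use the norm
\[
\|g\|_{B^s_{1,\infty}}=\|g\|_1+\sup_{t\ne0}|t|^{-s}\|\Delta^r_tg\|_1 .
\]
Two standard facts are needed \cite[Sections 2.5.12 and 2.5.13]{Triebel}. First, restricting $t$ to the coordinate axes gives an equivalent norm. Second, if $s>1$ and $\|f\|_{B^s_{1,\infty}}\le\Lambda$, then for each $\ell\in(0,1]$ we can write $f=f^\lo+f^\hi$ with
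\begin{equation}\label{eq:LP}
\ell^r\|\partial_i^rf^\lo\|_1+\|f^\hi\|_1+\ell\,\|\partial_if^\hi\|_1\le C\ell^s
\end{equation}
for every coordinate $i$. To obtain this, cut the Littlewood--Paley series at frequency $1/\ell$ and apply Bernstein's inequality to each term. The bound on $\partial_if^\hi$ is where $s>1$ is used.

\textbf{Polynomials.}
If $Q$ is a polynomial of degree less than $r$, $I$ is an interval, and $A\subseteq I$ has measure at least $|I|/2$, then
\begin{equation}\label{eq:remez}
\sup_I|Q|+\int_I|Q'|\le\frac{C}{|I|}\int_A|Q| .
\end{equation}
Indeed, $|Q|\le4|I|^{-1}\int_A|Q|$ on a set of measure at least $|I|/4$, so the Remez inequality \cite[Section 5.1]{BE} bounds the supremum. The second term is at most $2r\sup_I|Q|$, because $Q$ has at most $r$ monotone pieces.

\begin{rem}\label{rem:iso}\normalfont
We record four elementary or known properties of \eqref{eq:iso}.

(a) Let $d=1$, let $F$ be the distribution function of $\pi$, and put $T=\min\{F,1-F\}$. Testing \eqref{eq:iso} on steep ramps gives
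\begin{equation}\label{eq:iso1}
\pi\ge\kappa\,T^{1+\theta}\quad\text{a.e.}
\end{equation}
Conversely, \eqref{eq:iso1} implies \eqref{eq:iso} with constant $2^{-1-\theta}\kappa$ (compare \cite{BH}). To see this, let $T_z$ be the supremum of $T$ on $\{w=z\}$, with $\sup\emptyset=0$. The sign of $w-z$ is constant on the interval $\{T>T_z\}$, so $\min\{\pi(w>z),\pi(w\le z)\}\le2T_z$. The co-area formula gives $\int|w'|\pi\ge\kappa\int_0^1T_z^{1+\theta}dz$, and Jensen's inequality concludes.

(b) Let $\pi$ be unimodal on $\R$ with $\E|X_0|^q\le M$. To the right of the mode, $1-F(x)\le2t\pi(x)+Mt^{-q}$ for all $t>0$, and similarly on the left. Optimizing over $t$ gives \eqref{eq:iso1} with $\theta=1/q$ and $\kappa=(2M)^{-1/q}/4$.

(c) A log-concave $\pi$ on $\R^d$ satisfies \eqref{eq:iso} with $\theta=0$ and $\kappa$ a universal multiple of $(\E|X_0-\E X_0|^2)^{-1/2}$ \cite{KLS}.

(d) Property \eqref{eq:iso} persists when $\theta$ increases. It also passes to a product of two laws, with a smaller $\kappa$. For this, use $\E|w-\E w|\le\E|w-\E_1w|+\E|w-\E_2w|$, where $\E_i$ integrates out the $i$-th factor, then \eqref{eq:iso} in each factor and Jensen's inequality.
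\end{rem}

\section{Problem Formulation}\label{sec:prob}

We observe $X_0,\dots,X_{n-1}$ from a process about which only the following is known.

\begin{cond}\label{cond}
The process is stationary and Markov, with values in $\R^d$, and
\begin{itemize}
\item[\rm(S)] $(X_0,X_1)$ has a density $f$ with $\|f\|_{B^s_{1,\infty}(\R^{2d})}\le\Lambda$;
\item[\rm(I)] the marginal density $\pi$ is $(\theta,\kappa)$-isoperimetric.
\end{itemize}
\end{cond}

Let $\M$ be the class of these processes. It is closed under time reversal. We want to know how slowly a member of $\M$ can mix, how well its coefficients can be estimated, and whether the estimates may replace the true values in a concentration inequality. All guarantees are to be uniform over $\M$.

The class can be empty if $\Lambda$ is small or $\kappa$ is large. Lower bounds and counterexamples are therefore asserted for $\Lambda\ge\Lambda_0$ and $\kappa\le\kappa_0$, where $\Lambda_0,\kappa_0>0$ depend only on $d,s,\theta$.

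\section{Theoretical Results}\label{sec:res}

\subsection{The mixing rate implied by smoothness}

Our main result is the following, with $a$ as in \eqref{eq:a}.

\begin{thm}\label{thm:mix}
Let $d\ge1$ and $\theta\ge0$.
\begin{itemize}
\item[\rm(i)] If $s>1$ and $s\ne2$, then for all $m\ge1$,
\[
c\,m^{-a}\le\sup_\M\beta(m)\le C\,m^{-a}.
\]
\item[\rm(ii)] If $s=2$, the lower bound holds, and the upper bound holds with any exponent $a'<a$ and a constant depending also on $a'$.
\item[\rm(iii)] If $s\le1$, some member of $\M$ has $\beta(m)=1/2$ for all $m$.
\end{itemize}
\end{thm}
\noindent{\em The proof is in Section~\ref{sec:proofs}.}

\begin{rem}\normalfont
One further integrability condition yields the geometric bound assumed in \cite{GK}. Let $s>1$ and $k_m=f_m/(\pi\otimes\pi)$. Suppose that $k_1$ has norm at most $M$ in $L_q(\pi\otimes\pi)$ for some $q>2$. By Jensen's inequality so does every $k_m$. Interpolating with Theorem~\ref{thm:mix} gives an $m_0$ for which $k_{m_0}-1$ has $L_2$ norm at most $1/2$. This is the Hilbert--Schmidt norm of $P^{m_0}$ on centred functions, which is submultiplicative. Hence $\beta(m)\le2^{-\lfloor m/m_0\rfloor}$, with $m_0$ determined by $q$, $M$ and the parameters of $\M$.
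\end{rem}

\subsection{Estimation without a mixing rate}

For the rest of this section $d=1$. Let $K$ be a bounded kernel supported in $[-1,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<r$. Put $h=n^{-1/(2s+2)}$ and $K_h=h^{-1}K(\cdot/h)$. For $m\le n/2$ and $N=n-m$, define
\[
\hat f_m(x,y)=\frac1N\sum_{t=0}^{N-1}K_h(x-X_t)K_h(y-X_{t+m}),\qquad \hat\pi(x)=\int\hat f_m(x,y)\,dy,
\]
\[
\hat\beta(m)=\tfrac12\big\|\hat f_m-\hat\pi\otimes\hat\pi\big\|_1 .
\]
This is the plug-in construction of \cite{GK} applied to all available pairs. The consistency of such an unspaced estimator is conjectured there. Our version depends on the class only through $s$. Recall that $\varrho=\min\{1-1/s,1/2\}/(1+\theta)$.

\begin{thm}\label{thm:est}
Let $d=1$ and $0\le\theta\le1/2$.
\begin{itemize}
\item[\rm(i)] If $s>1$, then for $n\ge4$ and $1\le m\le n/2$,
\[
\sup_\M\E|\hat\beta(m)-\beta(m)|\le C\big(\sqrt m\,n^{-\frac s{2s+2}}+n^{-\varrho}\big)\log^2n .
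\]
\item[\rm(ii)] If $1<s\le2$, then for each $m$ and all large $n$, every estimator $\tilde\beta$ satisfies $\sup_\M\E|\tilde\beta-\beta(m)|\ge c\,n^{-\varrho}$.
\item[\rm(iii)] If $s\le1$, then $\sup_\M\E|\tilde\beta-\beta(m)|\ge1/8$ for all $m$, $n$ and $\tilde\beta$.
\end{itemize}
\end{thm}
\noindent{\em The proof is in Section~\ref{sec:proofs}.}

For $\theta=0$ the two exponents in (i) cross at $s=\sqrt2$. Above this value we obtain, up to logarithms, the classical rate for estimating $f_m$ from independent pairs. Below it, $\hat\beta(m)$ is minimax up to logarithms.

\subsection{Concentration with estimated coefficients}

For measurable $\phi:\R\to[0,1]$, write $\bar\phi_n=n^{-1}\sum_{t<n}\phi(X_t)$ and $\pi\phi=\E\phi(X_0)$. Set
\[
\Gamma=1+4\sum_{m\ge1}\beta(m),\qquad\hat\Gamma=1+4\sum_{1\le m\le n^{1/6}}\hat\beta(m).
\]

\begin{thm}\label{thm:plug}
Let $d=1$ and $s>1$.
\begin{itemize}
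\item[\rm(i)] If $a>1$, there is $\epsilon=\epsilon(s,\theta)>0$ such that $\sup_\M\E|\hat\Gamma-\Gamma|\le Cn^{-2\epsilon}$. Moreover, for all $\phi:\R\to[0,1]$, $\delta\in(0,1)$ and $n\ge4$,
\[
\sup_\M\Pr\Bigg(|\bar\phi_n-\pi\phi|>\sqrt{\frac{\hat\Gamma\log(2/\delta)}{2n}}\Bigg)\le\delta+Cn^{-\epsilon}.
\]
\item[\rm(ii)] Let $a<1$ and let $n$ be large. Suppose that an interval computed from the sample covers $\Pr(X_0>0)$ with probability at least $0.9$ throughout $\M$. Then, under some member of $\M$, its length is at least $c\,n^{-a/(1+a)}$ with probability at least $1/2$. If $s\le2$, this member can be taken i.i.d. Conversely, if $s\ne2$, then $\sup_\M\E|\bar\phi_n-\pi\phi|\le Cn^{-a/(1+a)}$ for every $\phi:\R\to[0,1]$.
\end{itemize}
\end{thm}
\noindent{\em The proof is in Section~\ref{sec:proofs}.}

The radius in (i) contains no unknown constant. For independent data $\Gamma=1$, and it is asymptotically Hoeffding's radius. The worst-case bound of Theorem~\ref{thm:mix} enters only the error in the coverage.

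\section{Examples}\label{sec:ex}

\textbf{Log-concave and unimodal marginals.}
Consider any stationary Markov process with a Gaussian or other log-concave marginal, whose pair density has integrable weak derivatives up to order three. Theorem~\ref{thm:mix} with $s=3$ and $\theta=0$ gives $\beta(m)=\mathcal O(m^{-3/2})$, whatever the form of the dependence. On the line, Theorem~\ref{thm:plug}(i) applies. For a unimodal marginal with $\lceil s\rceil$ moments and $s\ge2$, we have $\theta\le1/s$. Then $\varrho\ge s/(2s+2)$ and $a\ge s/4$.

\textbf{Smoothness $s\le1$ is not enough.}
Fix an even, unimodal, infinitely differentiable probability density $\zeta$ that is supported in $[-4,4]$ and constant on $[-3,3]$. Let $\zeta_\pm=2\zeta\one_{\{\pm x>0\}}$. Choose a fair sign once, and then draw all observations independently from $\zeta_+$ or $\zeta_-$ accordingly. This is a stationary Markov process with marginal $\zeta$ and
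\begin{equation}\label{eq:split}
f_m=\tfrac12(\zeta_+\otimes\zeta_++\zeta_-\otimes\zeta_-),\qquad\beta(m)=\tfrac12 .
\end{equation}
The pair density has bounded variation, so (S) holds for every $s\le1$. Condition (I) holds because $T\le4\zeta$.

\textbf{Condition (I) cannot be dropped.}
Replace $\zeta_\pm$ in \eqref{eq:split} by two translates of $\zeta$ with disjoint supports. The pair density is now infinitely smooth, and still $\beta(m)=1/2$.

\textbf{The slowest processes.}
The two regimes in \eqref{eq:a} have different causes. For $s\le2$, the extremal process has a tail region of probability about $\mu$ behind one narrow gate. For $s>2$, it diffuses through such a region in steps of size $\mu^{1/s}$. Both are constructed in Lemma~\ref{lem:ext}. They are reversible and uniformly ergodic, with unimodal marginals. Thus assuming geometric ergodicity with unspecified constants would not improve our lower bounds for $s>1$.

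\section{Discussion}\label{sec:disc}

For marginals without bottlenecks, the smoothness needed to estimate mixing coefficients already bounds them. This a priori bound is pessimistic, but it suffices to justify the estimates. When $a>1$, the estimates can then replace it in the width of a confidence interval.

Condition (I) is a genuine assumption. As the examples show, it cannot be verified from one path. Our class and that of \cite{GK} are not nested, since theirs allows separated modes between which the process is known to move quickly. We have not optimized constants, and they depend on the dimension even though $a$ does not. We leave open the exact correction at $s=2$, the boundary case $a=1$, and the estimation rates for $d\ge2$. We also do not prove a lower bound matching the first term in Theorem~\ref{thm:est}(i).

\section{Technical Proofs}\label{sec:proofs}

For $s>1$ put
\[
b:=1+\frac1a=\begin{cases}(1+\theta)s/(s-1),&s\le2,\\ 1+2\theta+2/s,&s\ge2.\end{cases}
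\]
The first lemma uses only (S). It says that if a function of $X_1$ is well predicted by a function of $X_0$, then the predictor is close to a function with a small gradient.

\begin{lem}\label{lem:key}
Assume {\rm(S)} with $s>1$. Let $U,V:\R^d\to[0,1]$ be measurable, and put $Z=|U(X_1)-V(X_0)|$. For every $\varepsilon>0$ there is a Lipschitz $w:\R^d\to[0,1]$ such that
\begin{align}
\|w-V\|_{j,\pi}&\le3(\E Z^j)^{1/j}+\varepsilon,\qquad j=1,2,\label{eq:close}\\
\int|\nabla w|\,\pi&\le C\int_0^1\Pr(Z>\delta)^{1-1/s}\,d\delta+\varepsilon .\label{eq:grad}
\end{align}
\end{lem}

\begin{proof}
The argument does not use that the two marginals of $f$ agree, and $\pi$ denotes the first one. In Steps 1 and 2 we suppose that $f(x,y)$ has been convolved in $x$ with a Gaussian density. Then $\pi$ is smooth and positive, derivatives in $x$ pass under integrals in $y$, and \eqref{eq:LP} holds with both parts smooth in $x$. In this case we construct a $C^1$ function $w$ satisfying both bounds with $\varepsilon=0$.

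\emph{Step 1: a conditional trimmed mean.}
Let $S_z(x)=\Pr(U(X_1)>z\mid X_0=x)$. Take a non-decreasing $C^1$ function $\psi$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$, with $\psi'\le4$. Define
\[
w(x)=\int_0^1\psi(S_z(x))\,dz,
\]
\[
z_-(x)=\sup\{z:S_z(x)\ge\tfrac23\},\qquad z_+(x)=\sup\{z:S_z(x)>\tfrac13\},
\]
where $z$ ranges over $[0,1]$ and $\sup\emptyset=0$. Then $z_-\le w\le z_+$, and
\begin{equation}\label{eq:terc}
\Pr(U(X_1)\le z_-(x)\mid X_0=x)\ge\tfrac13,\qquad\Pr(U(X_1)\ge z_+(x)\mid X_0=x)\ge\tfrac13 .
\end{equation}
Given $X_0=x$, we therefore have $Z\ge|w(x)-V(x)|$ with probability at least $1/3$. This proves \eqref{eq:close}.

Put $g_i(x)=\int|\partial_{x_i}f(x,y)|\,dy$. The identity
\[
\pi\,\partial_iS_z=\int\partial_{x_i}f(x,y)\big(\one_{\{U(y)>z\}}-S_z(x)\big)\,dy
\]
gives $\pi|\partial_iS_z|\le g_i$. Since $\psi'(S_z)=0$ for $z\notin[z_-,z_+]$, we obtain $\pi|\partial_iw|\le4(z_+-z_-)g_i$. Hence \eqref{eq:grad} follows by integrating the bound
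\begin{equation}\label{eq:claim}
\int_{\{z_+-z_->2\delta\}}g_i\le C\Pr(Z>\delta)^{1-1/s}
\end{equation}
over $\delta\in(0,1)$.

\emph{Step 2: proof of \eqref{eq:claim}.}
Fix $\delta$, $i$ and $\ell\in(0,1]$. Freeze the coordinates of $x$ other than $x_i$, and tile the resulting line by intervals $I$ of length $\ell$. Primes denote derivatives along the line. For one such interval set
\[
e_I(y)=\int_I\big(\ell^{r-1}|\partial_{x_i}^rf^\lo|+\ell^{-1}|f^\hi|+|\partial_{x_i}f^\hi|\big)\,dx_i,
\]
\[
M_I=\frac1\ell\int\!\!\int_If(x,y)\one_{\{|U(y)-V(x)|>\delta\}}\,dx_i\,dy+\int e_I(y)\,dy .
\]
These numbers $M_I$ are finite on almost every line. Let $Q(\cdot,y)$ be $e_I(y)$ plus the Taylor polynomial of degree $r-1$ of $f^\lo(\cdot,y)$ at the left endpoint of $I$. Taylor's formula and the bound $\sup_I|f^\hi|\le\int_I(\ell^{-1}|f^\hi|+|(f^\hi)'|)$ give
\begin{equation}\label{eq:Q}
0\le f\le Q\le f+2e_I\ \text{ on }I,\qquad\int_I|f'-Q'|\le e_I .
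\end{equation}

Let $v$ be a median of $V$ on $I$ with respect to length, and put $A=\{y:|U(y)-v|>\delta\}$. For $y\in A$, the inequality $|U(y)-V(x)|>\delta$ holds on at least half of $I$. Apply \eqref{eq:remez} to $Q(\cdot,y)$ on that half, use \eqref{eq:Q}, and integrate over $y\in A$. This yields
\[
\sup_{x\in I}\int_Af(x,y)\,dy\le CM_I .
\]
Now let $x\in I$ satisfy $z_+(x)-z_-(x)>2\delta$. Then $z_+(x)>v+\delta$ or $z_-(x)<v-\delta$. In either case \eqref{eq:terc} gives $\pi(x)\le3\int_Af(x,y)\,dy\le CM_I$.

The function $\bar Q=\int Q(\cdot,y)\,dy$ is a polynomial of degree less than $r$, and $\bar Q\le\pi+2M_I$ on $I$. All the points $x$ just considered therefore lie in a sublevel set $\{x\in I:\bar Q\le CM_I\}$. This set is a union of at most $r$ intervals $I'$. On each of them, \eqref{eq:remez} and $Q\ge0$ give
\[
\int\!\!\int_{I'}|Q'|\,dx_i\,dy\le\frac C{|I'|}\int_{I'}\bar Q\le CM_I .
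\]
Together with \eqref{eq:Q}, this shows that the integral of $g_i$ over $I\cap\{z_+-z_->2\delta\}$ is at most $CM_I$.

Sum over $I$ and integrate over the frozen coordinates. By \eqref{eq:LP}, the left side of \eqref{eq:claim} is at most
\[
C\big(\ell^{-1}\Pr(Z>\delta)+\ell^{s-1}\big).
\]
Choose $\ell=\Pr(Z>\delta)^{1/s}$, or let $\ell\to0$ if this probability vanishes.

\emph{Step 3: removing the convolution.}
For general $f$, let $G$ be an independent standard Gaussian vector. Apply the above to $(X_0+tG,X_1)$, obtaining a function $w_t$. Then $w(x)=\E w_t(x+tG)$ is Lipschitz, and Jensen's inequality gives
\[
\int|\nabla w|\,\pi\le\E|\nabla w_t|(X_0+tG),\qquad
\|w-V\|_{j,\pi}^j\le\E|w_t(X_0+tG)-V(X_0)|^j .
\]
As $t\to0$, $V(X_0+tG)\to V(X_0)$ in $L_2$, because $X_0$ has a density and translation is continuous in $L_{1,\rm loc}$. By dominated convergence the bounds for $w_t$ converge to those in \eqref{eq:close} and \eqref{eq:grad} with $\varepsilon=0$. It remains to take $t$ small.
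\end{proof}

Adding (I), we obtain a weak Poincar\'e inequality.

\begin{lem}\label{lem:nash}
Assume Condition~\ref{cond} with $s>1$ and $s\ne2$. Then $\Var_\pi(u)\le C\En(u)^{1/b}$ for every measurable $u:\R^d\to[0,1]$.
\end{lem}

\begin{proof}
Write $\En=\En(u)\le1$. Let $v$ be a $\pi$-median of $Pu$, and put $\sigma=\|Pu-v\|_{2,\pi}$. Since $\Var_\pi(u)\le\sigma^2+\En$, we may assume that $\sigma>24\sqrt\En$, and it suffices to prove $\sigma^{2b}\le C\En$.

Let $\Psi(z)=\frac12(1+(z-v)|z-v|)$, and apply Lemma~\ref{lem:key} with $U=\Psi(u)$ and $V=\Psi(Pu)$. We have
\[
Z\le\tfrac12\,|u(X_1)-Pu(X_0)|\,\big(|u(X_1)-v|+|Pu(X_0)-v|\big).
\]
Thus $\E Z^2\le\En$ and $\E Z\le2\sigma\sqrt\En\le\sigma^2/12$. The function $V$ has median $1/2$, so $\min_z\|V-z\|_{1,\pi}=\sigma^2/2$. By \eqref{eq:close}, $\min_z\|w-z\|_{1,\pi}\ge\sigma^2/4-\varepsilon$. Combine \eqref{eq:iso}, \eqref{eq:grad} and Markov's inequality, and let $\varepsilon\to0$:
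\[
\sigma^{2+2\theta}\le C\int_0^1\min\Big\{\frac{\sigma\sqrt\En}\delta,\ \frac\En{\delta^2}\Big\}^{1-1/s}d\delta .
\]
If $s<2$, the second entry of the minimum bounds the right side by $C\En^{1-1/s}$. If $s>2$, splitting the integral at $\delta=\sqrt\En/\sigma$ bounds it by $C\sigma^{1-2/s}\sqrt\En$. In both cases $\sigma^{2b}\le C\En$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:mix}]
The case $s=2$ follows from the case $s<2$, because Besov spaces are nested and $a$ is continuous in $s$. So let $s\ne2$.

\emph{Step 1: a killed pair of independent copies.}
Let $o_{x,x'}(y)=\min\{p(x,y),p(x',y)\}$. On $L_2(\pi\otimes\pi)$ write $P\otimes P=R+O$, where $O$ has transition density $o_{x,x'}(y)\,o_{x,x'}(y')$. Both $R$ and $O$ are non-negative kernels. Let $d_m(x,x')=\|P^m(x,\cdot)-P^m(x',\cdot)\|_{\rm TV}$. We have
\[
P^{m+1}(x,\cdot)-P^{m+1}(x',\cdot)=\iint p(x,y)p(x',y')\big(P^m(y,\cdot)-P^m(y',\cdot)\big)\,dy\,dy' .
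\]
The contribution of $O$ to this integral vanishes by symmetry in $(y,y')$. Hence $d_{m+1}\le Rd_m$, and so $d_m\le R^m1$. With norms and inner products now in $L_2(\pi\otimes\pi)$, \eqref{eq:beta} gives
\begin{equation}\label{eq:R}
\beta(2m)\le\langle1,R^{2m}1\rangle\le\|(R^*)^m1\|\,\|R^m1\| .
\end{equation}

\emph{Step 2: the killing probability $\omega=\langle1,O1\rangle$ is at least $c$.}
Let $X,X'$ be independent with density $\pi$, so that $\omega=\E\|o_{X,X'}\|_1^2$. Let $\mathcal I=\iint f\log(f/(\pi\otimes\pi))$. The Cauchy--Schwarz inequality, used twice, and Jensen's inequality give
\begin{align*}
\E\sqrt{2\|o_{X,X'}\|_1}&\ge\E\int\sqrt{p(X,y)p(X',y)}\,dy=\int\Big(\int\sqrt{\pi(x)f(x,y)}\,dx\Big)^2dy\\
&\ge\Big(\iint\sqrt{f\cdot(\pi\otimes\pi)}\Big)^2\ge e^{-\mathcal I}.
\end{align*}
Thus $\omega\ge e^{-4\mathcal I}/4$, and it remains to bound $\mathcal I$.

Translate so that each coordinate of $X_0$ has median zero. Testing \eqref{eq:iso} on $\min\{1,(\pm x_i)_+/t\}$ gives $\pi(|x_i|>t)\le2(\kappa t)^{-1/(1+\theta)}$. Hence $\E\log(1+|X_0|)\le C$. Comparison with the density proportional to $(1+|x|)^{-d-1}$ then gives $-\int\pi\log\pi\le C$. Also $\|\nabla f\|_1\le C$, since $s>1$. By Sobolev's inequality $\iint f^{2d/(2d-1)}\le C$, and by Jensen's inequality $\iint f\log f\le C$. Therefore $\mathcal I\le C$.

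\emph{Step 3: decay.}
Let $W:\R^{2d}\to[0,1]$ have mean $\bar W$, and put $D=\|W\|^2-\|RW\|^2\in[0,1]$. Since $RW,OW\ge0$,
\[
\|W\|^2-\|(P\otimes P)W\|^2\le D,\qquad\|OW\|^2\le D .
\]
The first inequality remains true if $P$ is applied in only one of the two variables. Apply Lemma~\ref{lem:nash} in each variable, and use the Efron--Stein and Jensen inequalities. This gives $\Var(W)\le CD^{1/b}$. Next,
\[
\omega\bar W\le\langle1,OW\rangle+\langle1,O|W-\bar W|\rangle\le\sqrt D+\sqrt{\Var(W)} .
\]
By Step 2 it follows that $\|W\|^2=\bar W^2+\Var(W)\le CD^{1/b}$.

Taking $W=R^m1$, the numbers $y_m=\|R^m1\|^2$ satisfy $y_m-y_{m+1}\ge cy_m^b$. By convexity, $y_{m+1}^{1-b}-y_m^{1-b}\ge c(b-1)$ as long as $y_{m+1}>0$. Hence $y_m\le Cm^{-1/(b-1)}=Cm^{-a}$.

The reversed process also belongs to $\M$, and $\langle1,O^*1\rangle=\omega$. The same argument applied to $P^*\otimes P^*=R^*+O^*$ gives $\|(R^*)^m1\|^2\le Cm^{-a}$. Now use \eqref{eq:R} and the monotonicity of $\beta$.
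\end{proof}

One construction supplies all the lower bounds for $s>1$.

\begin{lem}\label{lem:ext}
Let $d=1$ and $s>1$. For all sufficiently small $\mu>0$ there are processes $\mathbf X^0,\mathbf X^1\in\M$ such that:
\begin{itemize}
\item[\rm(a)] $\mathbf X^1$ has $\beta(m)\ge c\mu-Cm\mu^b$ for all $m$;
\item[\rm(b)] their paths of length $n$ are within $\mu+Cn\mu^b$ in total variation;
\item[\rm(c)] their values of $\Pr(X_0>0)$ differ by at least $c\mu$;
\item[\rm(d)] if $s\le2$, then $\mathbf X^0$ is i.i.d.
\end{itemize}
\end{lem}

\begin{proof}
With $\zeta$ as in Section~\ref{sec:ex}, put
\[
L=5\mu^{-\theta},\qquad\pi=(1-\mu)\zeta+\mu L^{-1}\zeta(\cdot/L),\qquad H=\mu\zeta(0)/L .
\]
Then $\pi=H\asymp\mu^{1+\theta}$ on $[4,3L]$. Choose
\[
(\ell,J)=\big(H^{1/(s-1)},\,1\big)\ \text{ if }s\le2,\qquad(\ell,J)=\big(\mu^{1/s},\,\lfloor L\mu^{-1/s}\rfloor\big)\ \text{ if }s>2 .
\]
In both cases
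\begin{equation}\label{eq:par}
J\ell\le L,\qquad JH\ell\le\ell^s,\qquad H\ell/J\le C\mu^b .
\end{equation}
Let $\tau$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and strictly increasing in between. Put $\tau_j(x)=\tau((x-L)/\ell-j+1)$ for $1\le j\le J$, with $\tau_0=1$ and $\tau_{J+1}=0$. The functions $\chi_j=\tau_j-\tau_{j+1}$, $0\le j\le J$, form a partition of unity. Let $g_j=\pi\chi_j$ and $\lambda_j=\int g_j$. Note that $\zeta(0)\mu\le\lambda_J\le\mu$.

Let $\mathbf X^1$ and $\mathbf X^0$ be the stationary Markov processes with the symmetric pair densities
\[
f^1=\sum_{j=0}^J\frac{g_j\otimes g_j}{\lambda_j},\qquad
f^0=\frac1{1-\lambda_J}\sum_{j=0}^{J-1}\frac{g_j\otimes g_j}{\lambda_j}.
\]
Thus $\mathbf X^1$ moves by drawing a label $\xi_t=j$ with probability $\chi_j(X_t)$, and then drawing $X_{t+1}$ from $g_j/\lambda_j$. The process $\mathbf X^0$ does the same with the label $J$ forbidden. Part (d) is immediate.

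\emph{Condition (I).}
For $x\ge0$, let $\pi_1,\pi_2$ be the two summands of $\pi$, and let $T_1,T_2$ be their integrals over $[x,\infty)$. By monotonicity, $T_1\le\min\{1,4\pi_1(x)\}$ and $T_2\le\min\{\mu,4L\pi_2(x)\}$. Hence $(T_1+T_2)^{1+\theta}\le20\cdot2^\theta\pi(x)$, and \eqref{eq:iso1} follows by symmetry. The marginal of $\mathbf X^0$ is $\pi(1-\tau_J)/(1-\lambda_J)$. It satisfies \eqref{eq:iso1} too, because $1-\tau_J$ is non-increasing and equals $1$ on $(-\infty,0]$.

\emph{Condition (S).}
By the coordinatewise description of the Besov norm, it suffices to show that $\sum_j\|\Delta_t^rg_j\|_1\le C|t|^s$ for $|t|\le1/r$. Each $g_j$ with $0<j<J$ is a smooth bump of height $H$ and width $2\ell$. Each of $g_0$ and $g_J$ equals $\pi$ on one side of a ramp of height $H$ and width $\ell$, and vanishes on the other side. Consequently
\[
\sum_j\|\Delta_t^rg_j\|_1\le C|t|^r+C(JH\ell+H|t|)\min\{1,|t|/\ell\}^r\le C|t|^s,
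\]
where we used $JH\ell\le\ell^s$ and $H\le\ell^{s-1}$. The constants in these two verifications depend only on $s$ and $\theta$.

\emph{Part (a).}
Let $u=\sum_j(j/J)\chi_j$. It vanishes on $(-\infty,L]$ and equals $1$ on $[2L,\infty)$, so $\Var_\pi(u)\ge c\mu$. For $t=0,1$, the quantity $|u(X_t)-\xi_0/J|$ is at most $1/J$, and it vanishes unless $X_t\in[L,L+J\ell]$. Therefore $\D(u)\le4H\ell/J$. By reversibility, the spectral theorem and the inequality $1-z^m\le m(1-z)$ on $[-1,1]$,
\[
\Cov(u(X_0),u(X_m))\ge\Var_\pi(u)-m\D(u)/2 .
\]
Now use \eqref{eq:cov} and \eqref{eq:par}.

\emph{Part (b).}
Consider the joint law of the observations and the labels $\xi_{-1},\dots,\xi_{n-1}$. On the event that no label equals $J$, its density under $\mathbf X^0$ dominates its density under $\mathbf X^1$. The total variation distance is thus at most the probability, under $\mathbf X^1$, that the label $J$ occurs.

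The lab€els form a stationary birth-and-death chain with edge conductances $\int\pi\chi_{j-1}\chi_j\le H\ell$. The probability of being at $0$ at a given time and then reaching $J$ before returning to $0$ equals the effective conductance between $0$ and $J$ \cite[Chapter 9]{LP}. For $J$ edges in series this is at most $H\ell/J$. Since $\Pr(\xi_{-1}\ne0)\le\mu$, a union bound and \eqref{eq:par} give (b).

\emph{Part (c).}
The two probabilities are $1/2$ and $(1/2-\lambda_J)/(1-\lambda_J)$. They differ by at least $\lambda_J/2$.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{thm:mix}]
For $d=1$ and $s>1$, take $\mu=c_1m^{-a}$ in Lemma~\ref{lem:ext}(a). Then $m\mu^b=c_1^{b-1}\mu$, so $\beta(m)\ge cm^{-a}$ if $c_1$ is small. Part (iii) is example \eqref{eq:split}.

For $d>1$, append to each observation $d-1$ fresh independent standard Gaussian coordinates. This leaves $\beta(m)$ unchanged. It preserves (S) with a larger $\Lambda_0$, and by Remark~\ref{rem:iso}(c,d) it preserves (I) with a smaller $\kappa_0$.
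\end{proof}

To prove Theorem~\ref{thm:est} we need more precise information on empirical means than the mixing rate provides. We obtain it from Lemma~\ref{lem:key} by duality.

\begin{lem}\label{lem:dual}
Assume Condition~\ref{cond} with $d=1$ and $s>1$. Let $\psi$ be bounded, and put $\phi=\psi-\pi\psi$. For $N\ge2$ and $0<\mu<1/2$,
\begin{align*}
\E\Big|\frac1N\sum_{t<N}\phi(X_t)\Big|\le{}&\frac{C\|\psi\|_{2,\pi}}{\sqrt N}+2\int_{\{T<\mu\}}|\phi|\,\pi\\
&+C\mu^{-\theta}N^{-(1+\theta)\varrho}(\log N)\int\frac{|\psi|\,\pi}{\max\{T,\mu\}} .
\end{align*}
\end{lem}

\begin{proof}
Let $Y$ be the sign of $\sum_{t<N}\phi(X_t)$, and put $u(x)=N^{-1}\sum_{t<N}\E[Y\mid X_t=x]$. Then $|u|\le1$, and for every bounded $g$,
\begin{equation}\label{eq:rep}
\langle g,u\rangle=\E\Big[\frac YN\sum_{t<N}g(X_t)\Big].
\end{equation}
In particular, the quantity to be bounded is $\langle\phi,u\rangle$.

Take $g=u-Pu$ in \eqref{eq:rep}. The sum $\sum_{t<N}g(X_t)$ equals $u(X_0)-u(X_N)$ plus a martingale with second moment $N\En(u)\le N\D(u)$. Thus $\D(u)\le4/N+2\sqrt{\D(u)/N}$, which gives $\D(u)\le11/N$.

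Apply Lemma~\ref{lem:key} with $U=V=(1+u)/2$ and $\varepsilon=1/N$. Since $\E Z^2\le3/N$, we obtain $w$ with $\|w-V\|_{2,\pi}\le CN^{-1/2}$ and
\begin{equation}\label{eq:wdual}
\int|w'|\,\pi\le C\int_0^1\min\Big\{1,\frac1{N\delta^2}\Big\}^{1-1/s}d\delta+\frac1N\le CN^{-(1+\theta)\varrho}\log N .
\end{equation}
As $\langle\phi,u\rangle=2\langle\phi,V\rangle$, it remains to bound $\langle\phi,w\rangle$.

Let $I=\{T\ge\mu\}$, a compact interval. Let $w^\circ$ be the continuous function that agrees with $w$ on $I$ and is constant on each side of it. Then $|\langle\phi,w-w^\circ\rangle|\le\int_{\{T<\mu\}}|\phi|\pi$. Integration by parts gives
\[
\langle\phi,w^\circ\rangle=-\int_I\Phi\,w',\qquad\Phi(z)=\int\psi(x)\big(\one_{\{x\le z\}}-F(z)\big)\pi(x)\,dx .
\]
For $z\in I$ we have
\[
|\one_{\{x\le z\}}-F(z)|\le\frac{T(z)}{\max\{T(x),\mu\}} .
\]
Indeed, suppose that $F(z)\ge1/2$, the other case being symmetric. If $x\le z$, the left side equals $T(z)$. If $x>z$, the right side is at least $1$.

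By \eqref{eq:iso1}, $T\le\kappa^{-1}\mu^{-\theta}\pi$ almost everywhere on $I$. There we therefore have
\[
|\Phi(z)|\le C\mu^{-\theta}\pi(z)\int\frac{|\psi|\,\pi}{\max\{T,\mu\}},
\]
and \eqref{eq:wdual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Part (i).}
The estimator is translation invariant, so we may assume that $X_0$ has median zero. Since $\theta\le1/2$, \eqref{eq:iso1} gives $\pi\ge\kappa T^{3/2}$. Integrating this differential inequality yields
\begin{equation}\label{eq:tail}
\Pr(|X_0|>t)\le Ct^{-2}.
\end{equation}
We have $\|\hat\pi\|_1\le\|K\|_1$ and $\|\hat\pi-\pi\|_1\le\|\hat f_m-f_m\|_1$. As in \cite{GK}, the triangle inequality then gives $|\hat\beta(m)-\beta(m)|\le C\|\hat f_m-f_m\|_1$.

Let $W_t(x,y)=K_h(x-X_t)K_h(y-X_{t+m})$, and let $W_t'$ be its conditional expectation given $(X_j)_{j\le t-1}$. Write
\[
\hat f_m-f_m=(\E W_0-f_m)+A_1+A_2,
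\]
\[
A_1=\frac1N\sum_{t<N}(W_t-W'_t),\qquad A_2=\frac1N\sum_{t<N}W_t'-\E W_0 .
\]

\emph{The bias.}
By \eqref{eq:LP} and Taylor's formula, convolving $f$ with $K_h$ in either variable changes it by at most $Ch^s$ in $L_1$. For $m\ge2$ we have $f_m(x,z)=\int f(x,y)p_{m-1}(y,z)\,dy$, and Markov kernels contract $L_1$. The same bound therefore holds for $f_m$ in its first variable, and by time reversal in its second. Thus $\|\E W_0-f_m\|_1\le Ch^s$.

\emph{The term $A_1$.}
Summands whose indices differ by more than $m$ are orthogonal. Hence $\E A_1(z)^2\le(2m+1)N^{-1}\E W_0(z)^2$ for each $z\in\R^2$. By Cauchy--Schwarz and \eqref{eq:tail},
\[
\int_{|z|\le n}\sqrt{\E W_0^2}\le\Big(\int_{|z|\le n}\frac{dz}{(1+|z|)^2}\Big)^{1/2}\Big(\int_{|z|\le n}(1+|z|)^2\,\E W_0^2\Big)^{1/2}\le\frac{C\log n}h .
\]
The region $|z|>n$ contributes at most $2\int_{|z|>n}\E|W_0|\le Cn^{-2}$ to $\E\|A_1\|_1$. Therefore
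\[
\E\|A_1\|_1\le C\sqrt{m/(nh^2)}\,\log n .
\]

\emph{The term $A_2$.}
Put $\nu=N^{-1}\sum_{t<N}p(X_{t-1},\cdot)$. Then $A_2$ is the convolution of $(\nu(x)-\pi(x))p_m(x,y)$ with $K_h\otimes K_h$, so $\|A_2\|_1\le C\|\nu-\pi\|_1$. We split
\[
\nu-\pi=(\nu-K_h*\nu)+(K_h*\pi-\pi)+(K_h*\nu-\hat\pi)+(\hat\pi-K_h*\pi).
\]
The expected $L_1$ norm of each of the first two terms is at most the error of convolving $f$ with $K_h$ in its second variable, which is at most $Ch^s$. The third term is minus the first marginal of $A_1$, so its norm is at most $\|A_1\|_1$.

For the fourth, apply Lemma~\ref{lem:dual} to $\psi_x=K_h(x-\cdot)$ and integrate over $x$. Cauchy--Schwarz with the weight $(1+|x|)^{3/2}$ and \eqref{eq:tail} give $\int\|\psi_x\|_{2,\pi}\,dx\le Ch^{-1/2}$. Also, $\int|\psi_x(y)|\,dx=\|K\|_1$ for each $y$, and $T(X_0)$ is uniform on $[0,1/2]$. Hence
\[
\E\|\hat\pi-K_h*\pi\|_1\le C\Big(\frac1{\sqrt{nh}}+\mu+\mu^{-\theta}n^{-(1+\theta)\varrho}\log n\,\log\frac1\mu\Big).
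\]
Take $\mu=n^{-\varrho}/2$. Since $h^s=(nh^2)^{-1/2}=n^{-s/(2s+2)}$, collecting the terms proves (i).

\emph{Parts (ii) and (iii).}
Suppose that a parameter differs by $\Delta$ under two laws at total variation distance $v$. By the triangle inequality, any estimator has expected error at least $\Delta(1-v)/2$ under one of them.

For (ii), note that $1/b=\varrho$ when $s\le2$. Use Lemma~\ref{lem:ext} with $\mu=c_1n^{-1/b}$ and $c_1$ small. The two paths are within $1/4$ in total variation. One process has $\beta(m)=0$, and the other has $\beta(m)\ge c\mu$ for large $n$.

For (iii), compare \eqref{eq:split} with the i.i.d.\ process with density $\zeta_+$, which also lies in $\M$. The paths are at distance $1/2$, and the coefficients differ by $1/2$. The values of $\Pr(X_0>0)$ differ by $1/2$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
We use Berbee's coupling \cite{Berbee} in the following form. Blocks of observations separated by at least $k$ time-steps can be coupled with independent copies, so that each copy differs from its original with probability at most $\beta(k)$.

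\emph{Part (i).}
The assumption $a>1$ forces $s>2$ and $\theta<1/2$. Both exponents in Theorem~\ref{thm:est}(i) then exceed $1/3$, so $\E|\hat\beta(m)-\beta(m)|\le C\sqrt m\,n^{-1/3}$. Together with Theorem~\ref{thm:mix}, this gives $1\le\Gamma\le C$ and
\[
\E|\hat\Gamma-\Gamma|\le C\big(n^{-1/12}+n^{-(a-1)/6}\big).
\]
By \eqref{eq:cov}, every finite set of times $A$ satisfies $\Var\sum_{t\in A}\phi(X_t)\le\Gamma|A|/4$.

Fix $1/(2a)<\alpha_1<\alpha_2<1/2$. Divide the path into blocks of length $l=\lceil n^{\alpha_2}\rceil$, separated by gaps of length $k=\lceil n^{\alpha_1}\rceil$. Couple the blocks with independent copies, and write $\bar\phi_n-\pi\phi=S+S'$, where $S$ is the centred contribution of the copies. Then $S$ is a sum of independent centred terms bounded by $l/n$, with $\Var S\le\Gamma/(4n)$. The remainder consists of the coupling errors, the gaps and one incomplete block, so
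\[
\E|S'|\le\beta(k)+Cn^{-1}\sqrt{nk/l+l}.
\]

Choose $\epsilon>0$ so small that
\[
\E|\hat\Gamma-\Gamma|\le Cn^{-2\epsilon},\qquad\E|S'|\le Cn^{-1/2-2\epsilon},\qquad l\le Cn^{1/2-2\epsilon}.
\]
Outside an event of probability at most $Cn^{-\epsilon}$, we have $\hat\Gamma\ge\Gamma-n^{-\epsilon}$ and $|S'|\le n^{-1/2-\epsilon}$.

Put $x=\log(2/\delta)\ge\log2$. We may assume that $n$ is large and, by monotonicity in $\delta$, that $x\le\log n$. Off the exceptional event, the deviation in the statement implies
\[
|S|\ge t:=(1-Cn^{-\epsilon})\sqrt{\Gamma x/(2n)} .
\]
Since $lt\le Cn^{-\epsilon}$, Bernstein's inequality gives
\[
\Pr(|S|\ge t)\le2\exp\Big(-\frac{nt^2}{\Gamma/2+2lt/3}\Big)\le2e^{-x(1-Cn^{-\epsilon})}\le\delta+Cn^{-\epsilon}.
\]

\emph{Part (ii).}
Use Lemma~\ref{lem:ext} with $\mu=c_1n^{-1/b}=c_1n^{-a/(1+a)}$, where $c_1$ is so small that the two paths are within $1/4$ in total variation. Under $\mathbf X^0$, the interval covers both values of $\Pr(X_0>0)$ with probability at least $1-0.1-0.1-0.25>1/2$. On that event its length is at least $c\mu$.

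For the upper bound, divide the path into consecutive blocks of length $k=\lceil n^{1/(1+a)}\rceil$, the last possibly shorter. Couple the odd blocks and the even blocks separately with independent copies. By \eqref{eq:cov} and Theorem~\ref{thm:mix}, each block sum has variance at most $Ck^{2-a}$. Hence
\[
\E|\bar\phi_n-\pi\phi|\le\beta(k)+C\sqrt{k^{1-a}/n}\le Cn^{-a/(1+a)} .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALPW1} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022.

\bibitem{ALPW2} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem{Beare} B.~K. Beare. Copulas and temporal dependence. \emph{Econometrica} 78, 2010.

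\bibitem{Berbee} H.~Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, 1979.

\bibitem{BH} S.~G. Bobkov and C.~Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.} 25, 1997.

\bibitem{Bolt} E.~Bolthausen. The Berry--Esseen theorem for strongly mixing Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 60, 1982.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{Bradley} R.~C. Bradley. \emph{Introduction to Strong Mixing Conditions}. Kendrick Press, 2007.

\bibitem{Brezis} H.~Brezis. How to recognize constant functions. Connections with Sobolev spaces. \emph{Russian Math. Surveys} 57, 2002.

\bibitem{GK} S.~Gr\"unew\"alder and A.~Khaleghi. Estimating the mixing coefficients of geometrically ergodic Markov processes. arXiv:2402.07296.

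\bibitem{HM} M.~Hairer and J.~C. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.

\bibitem{Hsu} D.~Hsu, A.~Kontorovich, D.~A. Levin, Y.~Peres, C.~Szepesv\'ari and G.~Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. \emph{Ann. Appl. Probab.} 29, 2019.

\bibitem{JE} N.~A. Judd and A.~R. Esposito. On the impossibility of estimating the average mixing time. arXiv:2610.10860.

\bibitem{KLS} R.~Kannan, L.~Lov\'asz and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 1995.

\bibitem{KL} A.~Khaleghi and G.~Lugosi. Inferring the mixing properties of an ergodic process. arXiv:2106.07054.

\bibitem{KV} C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1986.

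\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.

\bibitem{Liggett} T.~M. Liggett. $L_2$ rates of convergence for attractive reversible nearest particle systems: the critical case. \emph{Ann. Probab.} 19, 1991.

\bibitem{LS} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.

\bibitem{MSS} D.~J. McDonald, C.~R. Shalizi and M.~Schervish. Estimating beta-mixing coefficients via histograms. \emph{Electron. J. Stat.} 9, 2015.

\bibitem{RW} M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 2001.

\bibitem{Sart} M.~Sart. Estimation of the transition density of a Markov chain. arXiv:1210.5165.

\bibitem{Triebel} H.~Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.

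\bibitem{Wolfer} G.~Wolfer. Empirical and instance-dependent estimation of Markov chain and mixing time. arXiv:1912.06845.

\bibitem{WA} G.~Wolfer and P.~Alquier. Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506.

\end{thebibliography}
\end{document}
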